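\documentclass[a4paper]{elsarticle}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\U}{\mathcal{U}}
\newcommand{\wh}{\widehat W}
\newcommand{\tail}{\bar\Phi}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On Prior-Free Selection under Differential Variance:\\ Optimal Quotas and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Candidates for a job or a degree are compared through noisy estimates of their quality, and the noise is often larger for some groups than for others. The Bayesian-optimal comparison requires the distribution of quality, which is rarely known. We determine how much utility must be lost without it. A decision maker selects $m=\alpha n$ of $n$ candidates from $k$ groups. Qualities are drawn from an arbitrary unknown distribution on $[0,\infty)$ and are observed with normal noise of group-dependent variance. We first show that a quota is minimax optimal. Giving every group the same number of seats loses at most a factor $k$ against the Bayesian-optimal algorithm, and no algorithm has a better guarantee over all populations with $k$ groups, even if it knows the variances. Our main result gives the best factor achievable with known variances for all $n$, $m$ and $k$: it is of order
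$\min\{k,\ \sqrt{\log(16/\alpha)}/\log\log(16/\alpha)\}$.
In particular, no constant factor is possible, even when the variances are within a factor two of each other. For comparison, group-oblivious selection can lose a factor of order $1/\alpha$, and demographic parity a factor of order $1/\sqrt\alpha$.
\end{abstract}

\maketitle

\section{Introduction}

\paragraph{\textbf{Selection with estimates of unequal precision}}
An employer or an admissions office sees test scores and interview grades, and these measure some candidates more precisely than others. When the precision depends on a candidate's group, one speaks of \emph{differential variance}. Ranking candidates within a group is then easy, since a higher estimate is better news. Comparing them across groups is hard. Whether a high but noisy estimate should beat a lower but precise one depends on how quality is distributed in the population.

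\paragraph{\textbf{Fairness mechanisms when quality is normally distributed}}
Emelianov, Gast, Gummadi and Loiseau \cite{eggl22,eggl20} studied this problem for two groups, normal qualities and infinitely many candidates. They compared a \emph{group-oblivious} decision maker, who takes the highest estimates, with a \emph{Bayesian-optimal} one, who knows the whole model and takes the highest posterior means. When the groups differ only in their noise, they proved that imposing demographic parity on the first decision maker improves the selection. A quota can therefore make up for some of the missing knowledge. They left the theory for non-normal qualities open, because the posterior mean then has no closed form.

\paragraph{\textbf{Selecting without a prior}}
This finding compares particular rules under a particular distribution, and it raises a more basic question. \emph{How close to the Bayesian optimum can a decision maker get without knowing the distribution of quality, and are quotas the right way to get there?} A version of this question was raised by Azizzadenesheli, Dang, Mehta, Psomas and Zhang \cite{admpz23} for the selection of one candidate. They asked whether natural policies approximate the optimal one within a constant factor, and whether better policies exist. They showed that the natural policies fail, and obtained a constant factor when enough candidates have small noise relative to the unknown distribution. To our knowledge, no nontrivial unconditional guarantee was known, and a constant factor had not been ruled out.

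\paragraph{\textbf{Model and overview of the results}}
We allow any finite number $n$ of candidates, any number $m=\alpha n$ of seats, any number $k$ of groups, and any common quality distribution on $[0,\infty)$ with finite mean. An algorithm is \emph{prior-free} if it does not use this distribution. Its \emph{ratio} is the largest factor, over all distributions, by which it falls short of the Bayesian-optimal utility. Let
\begin{equation}\label{eq:rho}
\rho(\alpha)=\frac{\sqrt{\log(16/\alpha)}}{\log\log(16/\alpha)} .
\end{equation}
We prove three theorems.
\begin{enumerate}
\item Giving every group the same number of seats has ratio at most $k$. Over all populations with $k$ groups, no prior-free algorithm has a smaller worst-case ratio (Theorem~\ref{th:quota}). The quota does not use the variances, whereas its competitors may.
\item For all $n$, $m$ and $k$, there is a population on which every prior-free algorithm has ratio $\Omega(\min\{k,\rho(\alpha)\})$. Its variances are within a factor two of each other (Theorem~\ref{th:lower}).
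\item On every population, an explicit prior-free algorithm that uses the variances has ratio $O(\rho(\alpha))$. This holds even if each candidate has a different variance (Theorem~\ref{th:upper}).
\end{enumerate}
The cost of not knowing the prior is therefore $\Theta(\min\{k,\rho(\alpha)\})$. The rules studied in \cite{eggl22} are far from this bound in the worst case: with two groups, their ratios can be polynomial in $1/\alpha$ (Proposition~\ref{prop:two}).

\paragraph{\textbf{Organization of the paper}}
Section~\ref{sec:model} defines the model. Section~\ref{sec:general} states the theorems and explains the ideas behind them. Section~\ref{sec:cases} specializes them to two groups and to a single seat, and Section~\ref{sec:conclusion} discusses their limits. All proofs that are only sketched in the text are given in full in \ref{app}.

\paragraph{\textbf{Related work}}
Group-dependent noise as a source of discrimination goes back to Phelps \cite{phelps72}. After \cite{eggl20}, it was studied in normal models of admission with several tests \cite{glm21} and with strategic candidates \cite{egl22}. A parallel line of work shows that representation constraints can raise utility when the estimates are biased rather than noisy \cite{kr18,cmv20}.

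The closest work to ours is \cite{admpz23}, which follows Bax et al.\ \cite{bkmr12} and studies our model with $m=1$. It proves that taking the highest estimate can lose a factor $\Omega(n)$, and that subtracting a multiple of the noise standard deviation can lose a factor $\Omega(\log n)$. Its positive results use a random cutoff on the noise level, an idea that we also use. Mahdian, Mao and Wang \cite{mmw22} take the qualities to be adversarial and approximate the minimax additive regret within a constant factor, by subtracting a noise-dependent offset from each estimate. One of our four component rules has this form. Their benchmark does not depend on a prior, and their result does not bound our ratio. Empirical Bayes methods \cite{gk23,ch22} estimate the prior from the candidates, and have vanishing regret for a fixed prior under regularity conditions. Our guarantees are instead uniform over priors at each $n$.

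We borrow several tools. The reduction to one seat is an ex ante relaxation as in \cite{alaei14}. Dividing an error budget unevenly among tests is the weighted Bonferroni method \cite{spj72,wr06}. Testing the highest observation conditionally on the second highest is the idea of the spacing test \cite{ttlt16}. Our count of shortlists follows the classical way of approximating a convex curve, which discretizes both position and slope \cite{dudley74}.

\section{Model and selection algorithms}\label{sec:model}

\subsection{Candidates and estimates}
There are $n$ candidates in $k$ groups. Group $G$ has $n_G$ members and noise level $\sigma_G>0$. We call the list of the pairs $(n_G,\sigma_G)$ the \emph{profile}. Candidate $i$ belongs to group $G_i$ and has a hidden quality $W_i$. The qualities are i.i.d.\ from a distribution $D$ on $[0,\infty)$ with finite positive mean. The decision maker observes
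\[
\wh_i=W_i+\sigma_{G_i}Z_i ,
\]
where the $Z_i$ are standard normal and independent of each other and of the qualities. An algorithm selects $m=\alpha n$ candidates, where $1\le m\le n$. Its utility is $\U^{\alg}=\E\sum_{i\text{ selected}}W_i$.

\subsection{Selection algorithms}
The \emph{Bayesian-optimal} algorithm knows $D$ and selects the $m$ largest posterior means $\E[W_i\mid \wh_i]$. Its utility $\U^{\opt}$ is the largest possible. The normal family has monotone likelihood ratios, so within a group the posterior mean is nondecreasing in the estimate.

A \emph{prior-free} algorithm may use the estimates, the group labels, the profile and its own randomness, but not $D$. Two examples are the following.
\begin{itemize}
\item The \emph{group-oblivious} algorithm selects the $m$ largest estimates.
\item The \emph{equal-seats} algorithm gives $\lfloor m/k\rfloor$ seats to each group, and gives the remaining seats to distinct groups drawn uniformly at random. Each group fills its seats with its largest estimates. Seats that a group is too small to fill are assigned arbitrarily.
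\end{itemize}
As in \cite{eggl22}, an algorithm satisfies the \emph{$\gamma$-rule} if the expected selection rate of each group is at least $\gamma$ times that of any other. The case $\gamma=1$ is demographic parity. It equalizes rates, whereas the equal-seats algorithm equalizes numbers.

\subsection{The utility ratio and main notation}
The \emph{ratio} of a prior-free algorithm on a profile is $\sup_D\U^{\opt}/\U^{\alg}$. We study
\[
\mathcal R(n,m,k)=\sup_{\text{profile}}\ \inf_{\text{prior-free alg}}\ \sup_D\ \frac{\U^{\opt}}{\U^{\alg}},
\]
where the profile has $n$ candidates and at most $k$ groups.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The variable $Z$ is standard normal, $\phi$ is its density, and $\tail(z)=\Pr(Z>z)$. The variable $W$ has law $D$.

\section{Analysis of the general model}\label{sec:general}

\subsection{Equal seats are minimax optimal for a given number of groups}
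For a prior-free algorithm, let $t_G$ be the expected fraction of the seats that goes to group $G$ when all qualities are zero, so that the estimates are pure noise. We call $t_G$ the \emph{share} of group $G$. The shares sum to one.

\begin{theorem}\label{th:quota}
\begin{enumerate}[(i)]
\item On every profile with $k$ groups, the equal-seats algorithm has ratio at most $k$.
\item For all $m$, $k$ and $\varepsilon>0$, there is a profile with $k$ groups on which every prior-free algorithm has ratio at least $1/(\varepsilon+\min_Gt_G)$.
\end{enumerate}
Consequently, $\sup_n\mathcal R(n,m,k)=k$ for all $m$ and $k$.
\end{theorem}

\begin{proof}
Fix the estimates. Let $u_G(x)$ be the sum of the $x$ largest posterior means in group $G$, padded with zeros and interpolated linearly. This function is concave and nondecreasing, and $u_G(0)=0$. The equal-seats algorithm earns at least $\sum_Gu_G(m/k)\ge\frac1k\sum_Gu_G(m)$. The Bayesian-optimal algorithm earns at most $\sum_Gu_G(m)$. This proves (i). Part (ii) is proved in \ref{app:quota}. The last claim follows because $\min_Gt_G\le1/k$.
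\end{proof}

Part (ii) derives a representation requirement from a utility requirement. On that profile, an algorithm that always earns a fraction $c$ of the optimum must give every group a share of at least $c-\varepsilon$. The proof of (i) also remains valid if the groups have different nonnegative quality distributions and unknown additive biases.

\subsection{No prior-free algorithm has a constant ratio}
The profile in Theorem~\ref{th:quota} has very unequal variances and a very small budget $\alpha$. The next result holds at every budget, and needs only a mild difference in variances.

\begin{theorem}\label{th:lower}
For all $m\le n$ and all $k$, there is a profile with $n$ candidates, at most $k$ groups and all variances in $[1/2,1]$, on which every prior-free algorithm has ratio $\gtrsim\min\{k,\rho(\alpha)\}$.
\end{theorem}

\begin{proof}[Proof Sketch]
Suppose that a candidate has quality $v$ with very small probability and quality $0$ otherwise. At the admission threshold of group $j$, the log-likelihood ratio of $v$ against $0$ is $v$ times an affine function of $v$. We choose $M$ groups so that these affine functions are tangent to one parabola at points $v_1,\dots,v_M$ of order $M$. When $v=v_j$, the seats should go to group $j$ and its neighbors. The algorithm does not know $v$, so for some $j$ these groups have a share $O(1/M)$. The thresholds are of order $b=\sqrt{\log(1/\alpha)}$, and dividing a share by $M$ raises a threshold by about $(\log M)/b$. This costs the full factor $M$ in utility as long as $M\log M\lesssim b$. See \ref{app:lower}.
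\end{proof}

\subsection{An algorithm that matches the lower bound}

\begin{theorem}\label{th:upper}
For every profile and every $m\le n$, there is a prior-free algorithm with ratio $\lesssim\rho(\alpha)$.
\end{theorem}

\begin{proof}[Proof Sketch]
By sorting the candidates and adding noise, we reduce the problem to filling one seat from at most $h$ \emph{levels}, where $h\le\log_2(1/\alpha)$. Each level has a single variance and between $2^h$ and $2^{1.01h}$ candidates. Only the leader of each level matters, and choosing a random leader loses at most a factor $h$.

To do better, we condition on the second-highest estimate of each level. This attaches a line $L_j$ to level $j$. For every prior, the odds that its leader has quality $v$ rather than $u$ are, in the relevant range, the prior odds times $e^{(v-u)L_j(v+u)}$ up to a constant factor. For qualities of order $V$, about $V$ shortlists of levels suffice to follow the upper envelope of these lines. A lottery among the shortlists thus loses a factor of about $V$, which is acceptable up to $V=\sqrt h/\log h$.

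Beyond that point, a leader of high quality tends to be well ahead of its runner-up. We therefore replace the lottery by a weighted test of this gap. The gain in power is exponential in $V\log h/\sqrt h$ and pays for the additional shortlists. The main difficulty is that candidates of moderate quality can hide those of high quality. We show that whenever this happens, the algorithm earns enough from the moderate ones. The proof occupies \ref{app:reduction}--\ref{app:main}.
\end{proof}

The three theorems together determine the cost of not knowing the prior.

\begin{corollary}\label{cor:main}
For all $m\le n$ and all $k$, we have $\mathcal R(n,m,k)\asymp\min\{k,\rho(m/n)\}$.
\end{corollary}

\section{Notable special cases}\label{sec:cases}

\subsection{Two groups}
With two groups $A$ and $B$, splitting the seats evenly always earns half of the Bayesian-optimal utility, and no prior-free algorithm guarantees more on all profiles. The rules studied in \cite{eggl22} have no constant guarantee. For $m=1$, part (i) below is due to \cite{admpz23}.

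\begin{proposition}\label{prop:two}
Let $0<\gamma\le1$ and $\alpha\le\gamma/16$. Each of the following holds for some profile with two groups and some $D$.
\begin{enumerate}[(i)]
\item The group-oblivious algorithm has utility $\lesssim\alpha\,\U^{\opt}$.
\item Every algorithm that satisfies the $\gamma$-rule has utility $\lesssim\sqrt{\alpha/\gamma}\;\U^{\opt}$, even if it knows $D$.
\end{enumerate}
\end{proposition}

The proof is in \ref{app:two}. In the example for (ii), the precisely measured group is a small minority, and equalizing the rates leaves it too few seats.

\subsection{One seat and individual variances}
The case $m=1$, $k=n$ is the problem of \cite{bkmr12,admpz23}. Corollary~\ref{cor:main} shows that the best approximation of the Bayesian-optimal policy by a prior-free one is
\[
\Theta\!\left(\frac{\sqrt{\log n}}{\log\log n}\right).
\]
Thus a constant factor is impossible without an assumption on the instance. On the other hand, the $\Omega(\log n)$ bound of \cite{admpz23} for linear policies can be beaten with no assumption at all.

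\section{Conclusion}\label{sec:conclusion}
We have determined, up to an absolute constant, the utility that must be lost under differential variance when the quality distribution is unknown. With few groups, a quota is the best protection in the worst case, and knowing the variances does not improve on it. With many groups, knowing the variances limits the loss to a very slowly growing function of the budget.

These are worst-case statements. The lower bounds use distributions under which good candidates are too rare for the prior to be learned, and better guarantees may hold for restricted classes of priors. The constant in Theorem~\ref{th:upper} is very large, so that theorem identifies a growth rate. For practical sizes, the explicit bounds $k$ and $6\log_2(1/\alpha)$ (see \ref{app:reduction}) are more useful. Finally, Theorem~\ref{th:upper} uses the variances. We do not know whether its guarantee survives when they must be estimated from the candidates.

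\appendix
\section{Omitted proofs}\label{app}

\subsection{Preliminaries}

\paragraph{Normal tails}
The Mills ratio $\tail/\phi$ is decreasing on $\mathbb R$, and it lies between $z/(1+z^2)$ and $1/z$ for $z>0$. Since $\phi(z-\mu)/\phi(z)=e^{\mu z-\mu^2/2}$, we obtain for $\mu,d\ge0$:
\begin{gather}
\tail(z-\mu)\ge\tail(z)e^{\mu z-\mu^2/2},\qquad \tail(z+d)\le\tail(z)e^{-zd},\label{eq:g1}\\
\tail(z-\mu)\le5\,\tail(z)e^{\mu z-\mu^2/2}\qquad\text{if } z\ge4\text{ and }\mu\le 3z/4.\label{eq:g2}
\end{gather}
We also use $\tail(z)\le e^{-z^2/2}$ for $z\ge0$. For $\psi:\mathbb R\to[0,1]$, $0\le\mu'\le\mu$ and any $z$,
\begin{gather}
\E\psi(Z+\mu')\le e^{\mu z-\mu^2/2}\,\E\psi(Z)+\tail(z-\mu),\label{eq:g3}\\
\E\psi(Z+\mu)\le\E\psi(Z)+\mu.\label{eq:g4}
\end{gather}
For \eqref{eq:g3}, the Neyman--Pearson lemma lets us assume that $\psi$ is the indicator of an upper half-line. We may then take $\mu'=\mu$, and bound the likelihood ratio on $(-\infty,z]$ by its value at $z$. Inequality \eqref{eq:g4} holds because the laws of $Z$ and $Z+\mu$ are at total variation distance at most $\mu$.

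\paragraph{Rare good candidates}
For a prior-free algorithm and $v>0$, put
\[
S^{\alg}(v)=\sum_i\Pr(i\text{ is selected}\mid W_i=v,\text{ all other qualities are }0).
\]
If $D$ has mass $p$ at $v$ and mass $1-p$ at $0$, then $\U^{\alg}/(pv)\to S^{\alg}(v)$ as $p\to0$. The Bayesian-optimal algorithm does at least as well as any other prior-free algorithm $\alg'$. Hence
\begin{equation}\label{eq:rare}
\sup_D\frac{\U^{\opt}}{\U^{\alg}}\ \ge\ \frac{S^{\alg'}(v)}{S^{\alg}(v)} .
\end{equation}
Let $\mu=v/\sigma_G$, $z\ge4$, $\mu\le3z/4$ and $d\ge0$. Apply \eqref{eq:g3} at the point $z+d$ to each member of group $G$, and then use \eqref{eq:g2} and \eqref{eq:g1}. The terms of $S^{\alg}(v)$ that come from group $G$ sum to at most
\begin{equation}\label{eq:group}
\bigl(mt_G+5n_G\tail(z)e^{-zd}\bigr)\,e^{\mu(z+d)-\mu^2/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:quota}(ii)}\label{app:quota}
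We choose the sizes $n_1,\dots,n_k$ in this order, and set $\sigma_1=1$ and $\sigma_j=n_j\sigma_{j-1}$. Suppose that $n_1,\dots,n_{j-1}$ are fixed. For large $n_j$, define $z$ by $n_j\tail(z)=m$, and put $d=z^{-1/2}$ and $v=\sigma_j$.

The earlier groups contribute at most $n_1+\dots+n_{j-1}$ to $S^{\alg}(v)$. A later group $i$ has $v/\sigma_i\le1/n_i$, so by \eqref{eq:g4} it contributes at most $mt_i+1$, whatever its size. Using \eqref{eq:group} with $\mu=1$ for group $j$, we get
\[
S^{\alg}(v)\le m\bigl(t_j+5e^{-\sqrt z}\bigr)e^{z+d-1/2}+n_1+\dots+n_{j-1}+m+k.
\]
Let $\alg'$ select the $m$ largest estimates of group $j$. By a change of measure, $S^{\alg'}(v)$ is the expected sum of $e^{Z_i-1/2}$ over the $m$ largest of $n_j$ standard normal variables. The number of these variables that exceed $z-d$ is binomial, and by \eqref{eq:g1} its mean is at least $me^{\sqrt z-d^2/2}$. This tends to infinity with $n_j$, so $S^{\alg'}(v)\ge(1-o(1))\,me^{z-d-1/2}$.

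We can therefore fix $n_j$ so that $S^{\alg}(v)/S^{\alg'}(v)\le t_j+\varepsilon$ for every algorithm and every choice of the later sizes. Doing this for each $j$ and applying \eqref{eq:rare} proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Let $b_0=\sqrt{\log(n/m)}$. Every ratio is at least one, so we may assume that $b_0$ exceeds a large absolute constant. Let $M=\min\{k,\lfloor b_0/\log b_0\rfloor\}$, so that $M\asymp\min\{k,\rho(\alpha)\}$. For $j=1,\dots,M$ and a parameter $b\in[b_0,2b_0]$, define
\[
v_j=M+j,\quad \kappa_j=3-\frac{v_j}M\in[1,2],\quad \eta_j=b-\frac{v_j^2}{4M},\quad \sigma_j=\kappa_j^{-1/2},\quad z_j=\eta_j\sigma_j .
\]
Then $b_0/2\le z_j\le b$. Consider the sum $\sum_jm/(3\tail(z_j))$. At $b=b_0$ it is $\lesssim mb_0^2e^{b_0^2/2}$, and hence less than $n=me^{b_0^2}$. At $b=2b_0$ we have $z_M\ge3b_0/2$, and the last term alone exceeds $n$. Choose $b$ so that the sum equals $n$, and round its terms up or down to integers $n_j$ with sum $n$. This defines the profile, and
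\[
m/4\le n_j\tail(z_j)\le m/2 .
\]

Put $\ell_i(v)=\eta_iv-\kappa_iv^2/2$, which equals $\mu z_i-\mu^2/2$ for $\mu=v/\sigma_i$. Since
\[
\eta_i-\frac{\kappa_iv}2=b-\frac{3v}2+\frac{v^2}{4M}-\frac{(v-v_i)^2}{4M},
\]
we have $\ell_i(v_j)\le\ell_j(v_j)-(i-j)^2/4$.

Let $\alg_j$ select all members of group $j$ whose estimate exceeds $\sigma_jz_j$, whenever there are at most $m$ of them, and make its other choices arbitrarily. By Markov's inequality, with probability at least $1/2$ fewer than $m$ members of quality zero exceed this threshold. With \eqref{eq:g1}, this gives
\[
S^{\alg_j}(v_j)\ge\tfrac12n_j\tail(z_j-v_j/\sigma_j)\ge\tfrac m8e^{\ell_j(v_j)} .
\]

Now take any prior-free algorithm. Apply \eqref{eq:group} to group $i$ with $v=v_j$, $z=z_i$ and $d=(\log M)/z_i$. Here $\mu\le3M\le3z_i/4$ and $\mu d\le6$. So group $i$ contributes at most $e^6m(t_i+3/M)e^{\ell_i(v_j)}$ to $S^{\alg}(v_j)$. It follows that
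\[
\sum_{j=1}^M\frac{S^{\alg}(v_j)}{S^{\alg_j}(v_j)}\lesssim\sum_{i=1}^M\Bigl(t_i+\frac3M\Bigr)\sum_{j=1}^Me^{-(i-j)^2/4}\lesssim1 .
\]
One of the terms on the left is $\lesssim1/M$, and \eqref{eq:rare} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:upper}: reduction to one seat and one block}\label{app:reduction}
If $n<2m$, any fixed selection has ratio at most $2$, because $\U^{\opt}\le n\E W$. Otherwise let $J=\lfloor\log_2(n/m)\rfloor$, and number the candidates so that their noise levels satisfy $\sigma_{(1)}\le\dots\le\sigma_{(n)}$. For $0\le j<J$, put $s_j=\sigma_{(2^{j+1}m)}$.

The algorithm adds independent normal noise to the estimates of the candidates numbered in $(2^jm,2^{j+1}m]$, so that their noise level becomes exactly $s_j$. It then divides them evenly among $m$ \emph{pools}, without looking at the estimates. Each pool has \emph{levels} $j=0,\dots,J-1$, and level $j$ consists of $2^j$ candidates with noise level $s_j$. One candidate will be selected from each pool. Let $\OPT$ be the Bayesian-optimal utility for one seat in one pool.

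\begin{lemma}\label{lem:pool}
$\U^{\opt}\le6m\,\OPT$.
\end{lemma}

\begin{proof}
Let $u_s(x)$ be the maximum of $\E[W\psi(W+sZ)]$ over tests $\psi:\mathbb R\to[0,1]$ with $\E\psi(W+sZ)\le x$. It is concave in $x$, and $u_s(0)=0$. It is nonincreasing in $s$, because a test can add noise.

At most $2^{j+1}m$ candidates are numbered in $(2^{j+1}m,2^{j+2}m]$, and their noise levels are at least $s_j$. Suppose that the Bayesian-optimal algorithm selects $mx_j$ of them on average, so that $\sum_jx_j\le1$. These ranges cover all but the first $2m$ candidates. By concavity,
\[
\U^{\opt}\le2m\E W+\sum_j2^{j+1}m\,u_{s_j}(2^{-j-1}x_j).
\]
In a pool, apply to each candidate of level $j$ the test that attains $u_{s_j}(2^{-j-1}x_j)$, and select a candidate who is the only one to pass, if there is one. The expected number of candidates who pass is at most $1/2$. By independence, $\OPT\ge\frac12\sum_j2^ju_{s_j}(2^{-j-1}x_j)$. Finally, $\OPT\ge\E W$.
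\end{proof}

As a by-product, selecting the highest estimate of a uniformly random level in each pool has ratio at most $6J\le6\log_2(1/\alpha)$ whenever $\alpha\le1/2$.

Cut the levels into consecutive \emph{blocks} of the form $\{h,\dots,\lfloor1.01h\rfloor\}$, starting from $h=0$. The last block may be shorter. Let $\OPT_h$ be the Bayesian-optimal utility for one seat when only the block starting at $h$ is available. Qualities are nonnegative, so $\OPT\le\sum_h\OPT_h$.

\begin{proposition}\label{prop:block}
There is an absolute constant $h_0$ such that, for a block starting at $h\ge h_0$, some prior-free rule has utility $\gtrsim\OPT_h\cdot(\log h)/\sqrt h$ for every $D$.
\end{proposition}

Put $K_h=\sqrt h/\log h$ for $h\ge h_0$, and $K_h=1$ for $h<h_0$. In the second case the block has a bounded number of candidates, so a fixed candidate has utility $\gtrsim\OPT_h$. In each pool, the algorithm draws a block with probability proportional to $K_h$ and applies the rule of that block. It earns $\gtrsim\OPT/\sum_hK_h$ per pool. The starting points grow by a factor of at least $1.01$ and are less than $J$, so $\sum_hK_h\lesssim\rho(\alpha)$. By Lemma~\ref{lem:pool}, Theorem~\ref{th:upper} follows from Proposition~\ref{prop:block}.

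\subsection{Proof of Proposition~\ref{prop:block}: the rules and the first cases}\label{app:rules}
From now on $h$ exceeds a large absolute constant. Rescale so that $s_h=1$; then $s_j\ge1$ throughout the block. Put
\[
b=\sqrt{2h\log2},\qquad b'=1.01\,b,\qquad \Lambda=\log h,\qquad K=b/\Lambda .
\]
Level $h$ has $e^{b^2/2}$ candidates. The block has fewer than $h$ levels and $N\le2e^{0.505b^2}$ candidates, so
\begin{equation}\label{eq:N}
N\tail(b')\le Ne^{-b'^2/2}\le1/4 .
\end{equation}
The \emph{leader} of level $j$ is its candidate with the highest estimate. Let $Y_j$ and $Q_j$ be the leader's estimate and quality. Let $T_j$ be the second-highest estimate of the level, and let $g_j=T_j/s_j$. Level $j$ is \emph{regular} if $0.99b\le g_j\le1.02b$.

We apply one of the following four rules, chosen uniformly at random.
\begin{enumerate}
\item Select the leader of level $h$.
\item Select the leader that maximizes $Y_j-b's_j$.
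\item Select the flagged leader with the highest estimate, or any leader if none is flagged. Flags are defined in \ref{app:flags}.
\item Select the leader of a random anchor. Anchors are defined in \ref{app:weights}.
\end{enumerate}
Let $U_1,\dots,U_4$ be their utilities. Note that $U_1\ge\E W$.

The Bayesian-optimal rule selects the leader with the largest posterior mean, with ties going to the lowest level. Let $j^*$ be its level and $Q^*=Q_{j^*}$. A selected candidate remains selected if their estimate rises or if other estimates fall. At least one of the following cases occurs:
\begin{enumerate}[(a)]
\item $g_{j^*}<0.99b$;
\item $g_{j^*}>1.02b$;
\item $s_{j^*}>5$ and $Q^*\le0.7b\,s_{j^*}$;
\item $j^*$ is regular and $Q^*>0.7b\,s_{j^*}$;
\item $j^*$ is regular, $s_{j^*}\le5$ and $Q^*\le0.7b\,s_{j^*}$.
\end{enumerate}
It suffices to show that each case contributes $\lesssim K(U_1+\dots+U_4)$ to $\OPT_h=\E Q^*$. We use the following lemma several times.

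\begin{lemma}\label{lem:priority}
Let $(X_i,P_i)$ be finitely many independent pairs with $\sum_i\Pr(P_i>X_i)\le1/4$. Let $I$ be an index with the largest priority $P_i$. Then, for every $x$,
\[
\Pr(X_I>x)\ge\frac14\min\Bigl\{1,\sum_i\Pr(X_i>x,\ P_i>x)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $E_i=\{X_i>x,P_i>x\}$ and $p_i=\Pr(E_i)$. Consider the event that $E_i$ occurs, that no $E_l$ with $l<i$ occurs, and that $P_l\le X_l$ for all $l\ne i$. These events are disjoint, and each implies $X_I>x$. By independence and a union bound, the $i$-th has probability at least $p_i(3/4-\sum_{l<i}p_l)_+$. The sum of these terms is at least $\int_0^{\sum_ip_i}(3/4-y)_+\,dy\ge\frac14\min\{1,\sum_ip_i\}$.
\end{proof}

\paragraph{Case (a)}
Qualities are nonnegative, so $g_j<0.99b$ implies that the second-largest $Z_i$ of level $j$ is below $0.99b$. The latter event is independent of the qualities, and its probability is at most
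\[
2^j\bigl(1-\tail(0.99b)\bigr)^{2^j-1}\le\exp\bigl(-e^{0.009b^2}\bigr)\le1/N .
\]
Bounding $Q_j$ by the sum of the qualities in level $j$ shows that this case contributes at most $\E W\le U_1$.

\paragraph{Case (b)}
Give candidate $i$ of level $j$ the priority $P_i=\wh_i-b's_j$. Rule 2 selects the largest priority. By \eqref{eq:N}, Lemma~\ref{lem:priority} applies with $X_i=W_i$. Integrating over $x\ge0$ gives $U_2\ge\frac14\E\max_i\min\{W_i,P_i\}_+$.

In case (b) we have $Y_{j^*}>1.02b\,s_{j^*}$, so the selected leader has priority at least $Y_{j^*}/102$. If its noise satisfies $Z_i\ge-b'$, then also $Q^*\le Y_{j^*}+b's_{j^*}\le2Y_{j^*}$. The candidates with $Z_i<-b'$ have total expected quality at most $\E W$, by \eqref{eq:N}. So this case contributes $\lesssim U_2+U_1$.

\paragraph{Case (c)}
Fix $w\ge0$ and let $\mu=\min\{w/5,\,0.7b\}$. Consider the candidates in levels with $s_j>5$ and $w\le0.7b\,s_j$. For them, $w/s_j\le\mu$. Given $W_i=w$, the probability that the Bayesian-optimal rule selects $i$ can only increase if we set all other qualities to zero. When all qualities are zero, the selection probabilities sum to one. By \eqref{eq:g3} with $z=b'$, and by \eqref{eq:N}, the sum of $\Pr(i\text{ is selected}\mid W_i=w)$ over these candidates is at most
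\[
e^{\mu b'-\mu^2/2}+Ne^{-(b'-\mu)^2/2}\le2\Gamma(w),\qquad\text{where }\Gamma(w)=e^{\mu b'-\mu^2/2}.
\]
Note that $\Gamma(w)\le\min\{e^{b'w/5},e^{0.462b^2}\}$.

Define $z$ by $2^h\tail(z)=1/4$, so that $z\ge0.99b$. Apply Lemma~\ref{lem:priority} to the candidates of level $h$, with priorities $P_i=\wh_i-z$ and with $x=8U_1$. Markov's inequality gives $\Pr(Q_h>x)\le1/8$, so $\sum_i\Pr(W_i>x,P_i>x)\le1/2$. Hence $\sum_i\Pr(P_i>x)\le3/4$, and with probability at least $1/4$ no estimate of level $h$ exceeds $z+x$. A candidate of level $h$ with quality $w\ge2x$ is therefore the leader with probability at least $\frac14\tail(z-w/2)$.

If $w\le2z$, then \eqref{eq:g1} gives $2^h\tail(z-w/2)\ge\frac14e^{zw/4}\ge\frac14\Gamma(w)$. If $w>2z$, then $2^h\tail(z-w/2)\ge\frac12e^{b^2/2}\ge\frac14\Gamma(w)$. Thus $U_1\ge\frac1{16}\int_{w\ge2x}w\,\Gamma(w)\,D(dw)$, and case (c) contributes at most $2x+32U_1=48U_1$.

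\subsection{Flags and case (d)}\label{app:flags}
In the rest of the proof, all probabilities and utilities are conditional on the runner-up estimates $(T_j)$. The resulting bounds are then averaged over $(T_j)$.

Under this conditioning the pairs $(Q_j,Y_j)$ are independent, and $(Q_j,Y_j)$ has the law of $(W,W+s_jZ)$ given $W+s_jZ>T_j$. For every $w\ge0$, ``given $Q_j=w$'' means that $Y_j$ has the law of $w+s_jZ$ given $w+s_jZ>T_j$. These laws increase with $w$ in the likelihood ratio order.

For a regular level $j$, let $f_j$ be the density of $Q_j$ with respect to $D$. It is proportional to $\tail(g_j-w/s_j)$. Define
\[
\kappa_j=1/s_j^2\in(0,1],\qquad L_j(v)=\kappa_j\,(T_j-v/2).
\]
By \eqref{eq:g1} and \eqref{eq:g2}, $\tail(g_j-w/s_j)\asymp\tail(g_j)e^{wL_j(w)}$ for $0\le w\le3T_j/4$. Since $vL_j(v)-uL_j(u)=(v-u)L_j(v+u)$, we obtain
\begin{equation}\label{eq:odds}
f_j(v)\asymp f_j(u)\,e^{(v-u)L_j(v+u)}\qquad\text{for }0\le u,v\le3T_j/4 .
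\end{equation}

Let $\pi_j=\tail(Y_j/s_j)/\tail(g_j)$. Given $Q_j=0$, it is uniform on $[0,1]$. We claim that
\begin{equation}\label{eq:power}
\Pr(\pi_j\le t\mid Q_j=w)\asymp t^{\,1-w/T_j}\qquad\text{for }0\le w\le3T_j/4,\quad h^{-2}\le t\le1 .
\end{equation}
Indeed, let $\mu=w/s_j$ and define $d\ge0$ by $\tail(g_j+d)=t\,\tail(g_j)$. The probability equals $\tail(g_j+d-\mu)/\tail(g_j-\mu)$, which is $\asymp te^{\mu d}$ by \eqref{eq:g1} and \eqref{eq:g2}. Integrating $\phi/\tail$ over $[g_j,g_j+d]$ gives $g_jd\le\log(1/t)\le d\,(g_j+d+1/g_j)$. So $d\le2\Lambda/g_j\le1$ and $g_jd=\log(1/t)+O(1)$. As $\mu/g_j=w/T_j$, the claim follows. The left side of \eqref{eq:power} is also nondecreasing in $w$ on all of $[0,\infty)$.

In \ref{app:weights} we give each regular level a weight $\omega_j\ge0$. The weights depend only on $(T_j)$ and $(s_j)$, and $\sum_j\omega_j\lesssim1$. For a small absolute constant $c_0>0$, put
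\[
t_j=c_0\,(\omega_j+1/h)\in[h^{-2},1].
\]
The leader of level $j$ is \emph{flagged} if $j$ is regular and $\pi_j\le t_j$. Give it the priority $P_j=Y_j/(3\Lambda)$ if it is flagged, and $P_j=0$ otherwise. Rule 3 selects a leader with the largest priority.

We bound $\Pr(P_j>Q_j\mid Q_j=w)$ for a regular level. If $w\le T_j/\Lambda$, then \eqref{eq:power} shows that it is $\lesssim t_j^{1-1/\Lambda}\le e^2t_j$. If $w>T_j/\Lambda$, then $P_j>w$ requires $Y_j-w>2T_j$. This has probability at most $\tail(2g_j)/\tail(g_j)\le e^{-g_j^2}\le t_j$. We fix $c_0$ small enough that $\sum_j\Pr(P_j>Q_j)\le1/4$. Lemma~\ref{lem:priority} then gives
\begin{equation}\label{eq:U3}
U_3\ge\frac14\int_0^\infty\min\Bigl\{1,\sum_j\Pr(Q_j>x,\ P_j>x)\Bigr\}\,dx .
\end{equation}

\paragraph{Case (d)}
Let $j$ be regular and $w>0.7b\,s_j$, so that $w\ge2T_j/3$. Given $Q_j=w$, the leader is flagged with probability $\gtrsim h^{-1/3}$, by \eqref{eq:power} and monotonicity. Also, $Y_j\ge w$ with probability at least $1/2$. Both events are upper half-lines for $Y_j$, so their intersection has probability $\gtrsim h^{-1/3}$. On this intersection, $P_j\ge w/(3\Lambda)$. The integrand in \eqref{eq:U3} is therefore $\gtrsim h^{-1/3}\Pr(Q^*>3\Lambda x\text{ and (d) holds})$. So case (d) contributes $\lesssim\Lambda h^{1/3}U_3\le KU_3$.

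\subsection{Weights and anchors}\label{app:weights}
A regular level with $s_j\le5$ has $T_j\in[0.99b,5.1b]$. Divide these levels into a bounded number of \emph{families}. A family $\F$ consists of those with $T\le T_j<1.01T$, for some $T\in[0.99b,5.1b]$. The following construction is carried out for each nonempty family.

The \emph{scales} are the numbers $V=100\cdot1.01^i$, $i\ge0$, with $V\le0.72T$. For a scale $V$, put
\[
A=\max\{1,V/K\},\quad \delta=A^2,\quad H=KA^4,\quad a=\frac VT,\quad \theta_V=\min\Bigl\{\frac VK,\frac KV\Bigr\}=\frac{V}{K\delta}.
\]
We have $\sum_V\theta_V\lesssim1$, and
\begin{equation}\label{eq:par1}
A\le4\Lambda,\qquad \delta\le\frac V{100A}\le\frac K{100},\qquad H\ge h^{1/3}.
\end{equation}
Moreover $V/(5.1K)\le a\Lambda\le V/(0.99K)$, which implies
\begin{equation}\label{eq:par2}
h^{1.01a}\le e^{1.03A},\qquad h^{a/303}\gtrsim A^5 .
\end{equation}

\paragraph{Anchors}
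The \emph{base anchor} $j_0$ maximizes $L_j(0)$ over $\F$. The \emph{anchor} $j_V$ of scale $V$ maximizes $L_j(V/2)$ over $\F$. Rule 4 draws from the anchors of all families, with probability proportional to $1$ for each $j_0$ and to $\theta_V$ for each $j_V$. If there is no anchor, it selects any leader. Thus
\begin{equation}\label{eq:U4}
U_4\gtrsim\E Q_{j_0},\qquad U_4\gtrsim\theta_V\E Q_{j_V}.
\end{equation}

\paragraph{Shortlists}
Fix a scale $V$. A level $j\in\F$ is \emph{retained} if $\kappa_j\le\kappa_{j_V}+10A/V^2$. For an integer $0\le r<V\delta$, \emph{slab} $r$ is the set of retained levels with $r<V\delta\kappa_j\le r+1$.

The \emph{sizes} are $R_i=\lceil h^{i/100}\rceil$ for $0\le i<100$. Fix a size $R$, and call a slab \emph{full} if it has at least $R$ members. Sizes with no full slab are ignored. For a full slab $r$, let $\lambda_{R,r}(v)$ be the $R$-th largest value of $L_j(v)$ over the slab. This function is continuous and piecewise affine. Its slopes, like those of the lines $L_j$ of the slab, lie in
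\begin{equation}\label{eq:slopes}
\Bigl[-\frac{r+1}{2V\delta},\,-\frac r{2V\delta}\Bigr].
\end{equation}
Let $r_R(v)$ be the smallest index of a full slab that maximizes $\lambda_{R,r}(v)$. By \eqref{eq:slopes}, $\lambda_{R,r}-\lambda_{R,r'}$ is nondecreasing when $r<r'$. So $r_R(v)$ is nonincreasing in $v$.

Let $v_l=V+l\delta$. For each integer $0\le l\le V/\delta$, call a full slab $r$ \emph{marked for $(R,l)$} if
\[
r_R(v_{l+3})\le r\le r_R(v_{l-1}).
\]
Each marked triple $(R,l,r)$ defines a \emph{shortlist}: the $R$ members of slab $r$ with the largest values of $L_j(v_l)$. We add the singleton $\{j_V\}$ as one more shortlist. For each size, a telescoping sum bounds the number of marked pairs $(l,r)$ by $4V\delta+V/\delta+1$. So scale $V$ has $\lesssim V\delta$ shortlists.

Each shortlist divides a weight $1/H$ evenly among its members, and $\omega_j$ is the total weight received by level $j$. Scale $V$ distributes a weight $\lesssim V\delta/H=\theta_V$. Hence $\sum_j\omega_j\lesssim1$, as required.

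\subsection{Case (e)}\label{app:main}
Fix a family $\F$. If $j^*\in\F$ and (e) holds, then $Q^*\le0.72T$. It remains to prove that
\begin{equation}\label{eq:goal}
\E[Q^*;\ j^*\in\F,\ Q^*\le0.72T]\lesssim K(U_3+U_4).
\end{equation}

\paragraph{Step 1: two comparison inequalities}
Let $\tau_j=\max\{1/h,\Pr(j^*=j\mid Q_j=0)\}$. The event $\{j^*=j\}$ is increasing in $Y_j$, so $\Pr(j^*=j\mid Q_j=0)\le\Pr(j^*=j)$. Hence $\sum_j\tau_j\le2$. The Neyman--Pearson lemma and \eqref{eq:power} give
\begin{equation}\label{eq:bayes}
\Pr(j^*=j\mid Q_j=w)\le\Pr(\pi_j\le\tau_j\mid Q_j=w)\lesssim\tau_j^{\,1-w/T_j}
\end{equation}
for $j\in\F$ and $w\le3T/4$.

Next, let $i,j\in\F$, $0\le x\le y\le3T/4$, $y>0$ and $\varepsilon\ge0$. If $L_i\ge L_j-\varepsilon/y$ on $[0,2y]$, then
\begin{equation}\label{eq:compare}
\Pr(Q_i>x)\gtrsim e^{-\varepsilon}\Pr(x<Q_j\le y).
\end{equation}
Indeed, \eqref{eq:odds} gives $f_i(v)f_j(u)\gtrsim e^{-\varepsilon}f_i(u)f_j(v)$ for $u\le x<v\le y$. Integrating in $u$ and $v$ against $D$ yields $\Pr(Q_i>x)\gtrsim e^{-\varepsilon}\Pr(Q_i\le x)\Pr(x<Q_j\le y)$. This proves \eqref{eq:compare} if $\Pr(Q_i\le x)\ge1/2$, and otherwise \eqref{eq:compare} is immediate.

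\paragraph{Step 2: qualities up to 100}
For every $j\in\F$ we have $L_{j_0}\ge L_j-100$ on $[0,200]$. Use \eqref{eq:compare} with $y=100$ and $\varepsilon=10^4$, and integrate over $x$. This gives $\E Q_{j_0}\gtrsim\E[Q_j;Q_j\le100]$. For $w\le100$, the right side of \eqref{eq:bayes} is $\lesssim\tau_j$, since $\tau_j\ge1/h$ and $T_j\ge\Lambda$. By \eqref{eq:U4}, the qualities $Q^*\le100$ contribute $\lesssim\sum_j\tau_j\E Q_{j_0}\lesssim U_4$ to \eqref{eq:goal}.

The remaining qualities are covered by the disjoint intervals $(V,1.01V]$. At scale $V$, call a level $j$ \emph{low} if $\Pr(Q_j\le\delta)\ge1/2$. Call the scale \emph{clean} if at least half of the members of each of its shortlists are low. These notions depend on $D$ and are used only in the analysis. We will also use that every flagged leader has priority at least $0.33K$, which exceeds $V/(100A)$ by \eqref{eq:par1}.

\paragraph{Step 3: scales that are not clean}
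We claim that $U_3+U_4\gtrsim V/K$ if $V$ is not clean. There is then a shortlist $S$ in which at least half of the members have $\Pr(Q_j>\delta)>1/2$. Each $j\in S$ is retained, and $L_{j_V}(V/2)\ge L_j(V/2)$. Hence $L_{j_V}\ge L_j-2.5A/V$ on $[0,V/2]$. So \eqref{eq:compare} holds with $i=j_V$ and $\varepsilon=2.5Ay/V$ for every $y\le V/4$. There are three possibilities.
\begin{itemize}
\item Some $j\in S$ has $\Pr\bigl(\delta<Q_j\le\frac V{100A}\bigr)\ge1/8$. Then $\varepsilon=1/40$, and $\E Q_{j_V}\gtrsim\delta$. By \eqref{eq:U4}, $U_4\gtrsim\theta_V\delta=V/K$.
\item Some $j\in S$ has $\Pr\bigl(\frac V{100A}<Q_j\le\frac V{100}\bigr)\ge1/8$. Then $A>1$, so $V/A=K$. Also $\varepsilon=A/40\le\Lambda/10$. Hence $\E Q_{j_V}\gtrsim Kh^{-1/10}\ge\delta$, and again $U_4\gtrsim V/K$.
\item Neither holds. Then at least half of the members of $S$ have $\Pr(Q_j>V/100)\ge1/4$. Each has $t_j\ge c_0/(|S|H)$. By \eqref{eq:power}, monotonicity, \eqref{eq:par1} and \eqref{eq:par2},
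\[
\sum_{j\in S}\Pr(j\text{ is flagged},\ Q_j>V/100)\gtrsim|S|\,(|S|H)^{a/101-1}\ge\frac{h^{a/303}}{KA^4}\gtrsim\frac AK .
\]
Integrating over $x<V/(100A)$ in \eqref{eq:U3} gives $U_3\gtrsim V/K$.
\end{itemize}
This proves the claim. If $V$ is the largest scale that is not clean, then all scales that are not clean together contribute at most $1.01V\lesssim K(U_3+U_4)$ to \eqref{eq:goal}.

\paragraph{Step 4: one clean scale}
For a clean scale $V$, define
\[
q_V=\Pr\bigl(j^*\in\F,\ V<Q^*\le1.01V\bigr),\qquad p_V=\sum_{j\in\F}\Pr\bigl(j\text{ is flagged},\ V<Q_j\le1.01V\bigr).
\]
We show that
\begin{equation}\label{eq:clean}
p_V\gtrsim\frac AK\,q_V .
\end{equation}
For $v\in(V,1.01V]$ and $j\in\F$, we have $v\le3T/4$ and $0.99a\le v/T_j\le1.01a$. By \eqref{eq:bayes} and \eqref{eq:power},
\begin{equation}\label{eq:pq}
q_V\lesssim\int\sum_{j\in\F}\tau_j^{1-1.01a}f_j(v)\,D(dv),\qquad p_V\gtrsim\int\sum_{j\in\F}t_j^{1-0.99a}f_j(v)\,D(dv),
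\end{equation}
where both integrals are over $(V,1.01V]$. We compare the integrands at a fixed $v$.

Choose $l$ with $v\in(v_l,v_{l+1}]$, and let $I=[v_l,v_{l+2}]$. For a continuous function $\lambda$ on $I$, put
\[
X[\lambda]=\Bigl(\int_{[0,\delta]}e^{-(v-u)\lambda(v+u)}\,D(du)\Bigr)^{-1}.
\]
This is finite, because the anchor is low and so $D([0,\delta])>0$. Integrating \eqref{eq:odds} over $u\in[0,\delta]$ gives
\begin{equation}\label{eq:X}
f_j(v)\asymp\Pr(Q_j\le\delta)\,X[L_j].
\end{equation}
Since $V/2\le v-u\le2V$, the functional $X$ has two properties:
\begin{enumerate}[(P1)]
\item if $\lambda\le\lambda'-d$ on $I$ with $d\ge0$, then $X[\lambda]\le e^{-Vd/2}X[\lambda']$;
\item if $\lambda\le\lambda'+1/V$ on $I$, then $X[\lambda]\le e^2X[\lambda']$.
\end{enumerate}
If $j$ lies in a full slab $r$, then by \eqref{eq:slopes} the difference $L_j-\lambda_{R,r}$ varies by at most $1/V$ on $I$. Rank the members of the slab by decreasing $L_j(v_l)$. By (P2),
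\begin{equation}\label{eq:rank}
X[L_j]\gtrsim X[\lambda_{R,r}]\ \text{ if $j$ has rank}\le R,\qquad X[L_j]\lesssim X[\lambda_{R,r}]\ \text{ if $j$ has rank}\ge R .
\end{equation}
We compare both integrands in \eqref{eq:pq} with
\[
\Xi=X[L_{j_V}]+\sum_R\ \sum_{r\text{ marked for }(R,l)}R^{0.99a}X[\lambda_{R,r}].
\]

\emph{The integrand of $p_V$.} In a shortlist of size $R$, at least $R/2$ members are low, and each has $t_j\ge c_0/(RH)$. A level lies in at most $101$ of the shortlists that appear in $\Xi$. So \eqref{eq:X} and \eqref{eq:rank} give
\begin{equation}\label{eq:lowXi}
\sum_{j\in\F}t_j^{1-0.99a}f_j(v)\gtrsim H^{0.99a-1}\,\Xi .
\end{equation}

\emph{The integrand of $q_V$.} By \eqref{eq:X}, $f_j(v)\lesssim X[L_j]$. By H\"older's inequality, every set $S$ of levels satisfies $\sum_{j\in S}\tau_j^{1-1.01a}\le2|S|^{1.01a}$.

If $j$ is not retained, then $L_j\le L_{j_V}-2.5A/V$ on $[V,\infty)$. By (P1) and \eqref{eq:par2}, these levels contribute $\lesssim h^{1.01a}e^{-1.25A}X[L_{j_V}]\le X[L_{j_V}]$.

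Split each slab into the sets of members with rank in $[R_i,R_{i+1})$, where $R_{100}=h$. Write $R=R_i$. Such a set is empty unless the slab is full for the size $R$, and it has at most $2h^{0.01}R$ members. By \eqref{eq:rank} and $R\le h$, it contributes
\[
\lesssim(h^{0.01}R)^{1.01a}X[\lambda_{R,r}]\le h^{0.04a}R^{0.99a}X[\lambda_{R,r}].
\]
It remains to remove the full slabs that are not marked. The slabs $r_+=r_R(v_{l-1})$ and $r_-=r_R(v_{l+3})$ are marked. If $r>r_+$, then $\lambda_{R,r_+}\ge\lambda_{R,r}$ at $v_{l-1}$, and by \eqref{eq:slopes} their difference grows at rate at least $(r-r_+-1)/(2V\delta)$. Hence
\[
\lambda_{R,r}\le\lambda_{R,r_+}-\frac{r-r_+-1}{2V}\quad\text{on }I .
\]
If $r<r_-$, the same argument, moving left from $v_{l+3}$, gives $\lambda_{R,r}\le\lambda_{R,r_-}-(r_--r-1)/(2V)$ on $I$. By (P1) and a geometric series, the sum of $X[\lambda_{R,r}]$ over the unmarked full slabs is $\lesssim X[\lambda_{R,r_+}]+X[\lambda_{R,r_-}]$. Altogether,
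\begin{equation}\label{eq:upXi}
\sum_{j\in\F}\tau_j^{1-1.01a}f_j(v)\lesssim h^{0.04a}\,\Xi .
\end{equation}

Combining \eqref{eq:pq}, \eqref{eq:lowXi} and \eqref{eq:upXi} with $H\ge h^{1/3}$ gives $p_V\gtrsim h^{0.29a}q_V/(KA^4)$. By \eqref{eq:par2}, this proves \eqref{eq:clean}.

\paragraph{Step 5: summing over the clean scales}
Write $A_V$ for the value of $A$ at scale $V$. For $x\ge0$, let $\mathcal V(x)$ be the set of clean scales with $V/(100A_V)>x$. The intervals $(V,1.01V]$ are disjoint, so
\[
\sum_j\Pr(Q_j>x,\ P_j>x)\ge\sum_{V\in\mathcal V(x)}p_V\gtrsim\sum_{V\in\mathcal V(x)}\frac{A_V}K\,q_V .
\]
The last sum is at most one, because $A_V\le K$ and $\sum_Vq_V\le1$. So \eqref{eq:U3} gives
\[
U_3\gtrsim\sum_{V\text{ clean}}\frac V{100A_V}\cdot\frac{A_V}K\,q_V\gtrsim\frac1K\sum_{V\text{ clean}}Vq_V .
\]
The clean scales contribute at most $1.01\sum_{V\text{ clean}}Vq_V\lesssim KU_3$ to \eqref{eq:goal}. With Steps 2 and 3, this proves \eqref{eq:goal}. Summing over the bounded number of families settles case (e), and completes the proof of Proposition~\ref{prop:block} and Theorem~\ref{th:upper}. \qed

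\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}
In both examples the qualities are Bernoulli with a mean $p$ such that $n_Bp\in[m/2,m]$, and we let $\sigma_B\to0$ and $\sigma_A\to\infty$. Let $X$ be the number of candidates of quality one in group $B$. Since $\min\{m,X\}\ge X-X^2/(4m)$, we have $\U^{\opt}\ge\E\min\{m,X\}-o(1)\ge m/4-o(1)$.

(i) Take $n_B=\lceil n/2\rceil$ and $p=\alpha$. By Chebyshev's inequality, at least $m$ members of group $A$ have positive noise, except with probability $\lesssim1/n\le\alpha$. On this event, in the limit, the group-oblivious algorithm selects the $m$ members of group $A$ with the largest noise, whatever their qualities. So its utility is $\lesssim m\alpha$.

(ii) Take $n_B=\lceil n\sqrt{\alpha\gamma}\,\rceil$ and $p=m/n_B\le\sqrt{\alpha/\gamma}$. One of the two selection rates is at most $\alpha$, so under the $\gamma$-rule the rate of group $B$ is at most $\alpha/\gamma$. Group $B$ therefore contributes at most $n_B\alpha/\gamma\le2m\sqrt{\alpha/\gamma}$. By \eqref{eq:g4}, group $A$ contributes at most $p\,(m+n/\sigma_A)\le m\sqrt{\alpha/\gamma}+o(1)$. \qed

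\end{document}
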